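\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\D}{{\cal D}}
\newcommand{\bg}{{\mathbf g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{Theor}{Theorem}
\newtheorem{Lemm}{Lemma}
\theoremstyle{remark}
\newtheorem{Remar}{Remark}
\begin{document}

\begin{center}
{\Large On the range of Lebesgue type inequalities for
$M$-coherent dictionaries.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find how long an algorithm that takes one element of an
$M$-coherent dictionary per step can remain almost optimal. With the
best selection rule, the error after $2m$ steps is at most three times
the best $m$-term error for all $m\le 2/(3M)$, and a few steps later no
rule guarantees any constant. For $3m$ steps the limit is $9/(4M)$, and
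the limit disappears exactly at $4m$ steps.
\end{abstract}

\section{Introduction.}

Greedy algorithms are known to be almost optimal for an $M$-coherent
dictionary during a number of steps of order $1/M$. We ask how much of
this restriction is caused by the greedy rule, and how much by the mere
fact that the elements are taken one at a time.

A dictionary $\D$ in a real Hilbert space $H$ is a set of unit vectors
with dense linear span. For $0<M<1$ we call it $M$-coherent if
$|\ip{\phi}{\psi}|\le M$ for all distinct $\phi,\psi\in\D$. Throughout,
\[
K:=1+1/M.
\]
Fewer than $K$ elements of such a dictionary are always linearly
independent \cite{DE}. Let $\sigma_m(f)$ be the distance from $f$ to
the set of linear combinations of at most $m$ elements of $\D$.
Dictionaries are finite unless we say otherwise, so this distance is
attained (see Remark~\ref{R-inf}).

For a sequence $\bg=(g_1,g_2,\ldots)$ in $\D$, with repetitions allowed,
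put
\[
E_n(f,\bg):=\dist\bigl(f,\spn(g_1,\ldots,g_n)\bigr).
\]
The Orthogonal Greedy Algorithm (OGA) chooses $g_{n+1}$ to maximize
$|\ip{f_n}{g}|$ over $g\in\D$, where $f_n$ is the component of $f$
orthogonal to $g_1,\ldots,g_n$. Its error is $\|f_n\|=E_n(f,\bg)$. Any
other algorithm that brings in at most one new element per step also
produces a sequence $\bg$. Its error after $n$ steps is at least
$E_n(f,\bg)$, even if it discards elements along the way.

Estimates of the error in terms of $\sigma_m(f)$ are known as Lebesgue
type inequalities. For OGA they go back to A.C.~Gilbert,
S.~Muthukrishnan and M.J.~Strauss \cite{GMS}, whose result was sharpened
by J.~Tropp \cite{Tr}.

\medskip
{\bf Theorem A.} {\it If $\D$ is $M$-coherent and $m\le 1/(3M)$, then
$\|f_m\|\le(1+6m)^{1/2}\sigma_m(f)$.}
\medskip

Constant factors were obtained in \cite{DET} and \cite{TZh}, with more
steps and a shorter range of $m$. E.~Livshitz \cite{L} restored a range
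of order $1/M$.

\medskip
{\bf Theorem B.} {\it If $\D$ is $M$-coherent and $m\le 1/(20M)$, then
$\|f_{2m}\|\le3\sigma_m(f)$.}
\medskip

The number $20$ was later lowered to $18$, see \cite{S}. T.~Zhang
\cite{Z} replaced coherence by the restricted isometry property. We quote
his result in the form given in \cite{CDD}; see also \cite{LT}.

\medskip
{\bf Theorem C.} {\it There are absolute constants $A,C,\delta>0$ such
that $\|f_{Am}\|\le C\sigma_m(f)$ whenever the restricted isometry
constant of $\D$ of order $(A+1)m$ is at most $\delta$.}
\medskip

For $M$-coherent dictionaries all these results stop before $m=K/2$,
and OGA cannot pass this point (Remark~\ref{R-OGA}). We determine, for
every $A\ge1$, how far the inequality
$E_{\lceil Am\rceil}(f,\bg)\le C\sigma_m(f)$ can be carried by the best
sequence $\bg$. As in Theorem~B, one sequence has to serve all $m$.

For $1\le A<4$ write $A=4\cos^2\varphi$, $0<\varphi\le\pi/3$. Let $p$
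be the least integer with $(p+2)\varphi\ge\pi$, and set
\begin{equation}\label{beta}
\beta_i:=A^{i/2}\,\frac{\sin (i+2)\varphi}{\sin2\varphi},\qquad
\beta:=\max_{0\le i<p}\beta_i,\qquad \tau(A):=\frac{A\beta}{A+1}.
\end{equation}
Thus $\tau(A)=A/(A+1)$ for $1\le A\le2$, and
\[
\tau(1)=\frac12,\quad \tau(2)=\frac23,\quad \tau(3)=\frac94,\quad
\ln\tau(A)\sim\frac{2\pi\ln2}{\sqrt{4-A}}\ \text{ as }A\to4.
\]
Our main result is the following dichotomy.

\begin{Theor}\label{T-main}
Let $1\le A<4$ and $0<M<1$.

{\rm(a)} For each $M$-coherent dictionary and each $f\in H$ there is a
sequence $\bg$ such that
\[
E_{\lceil Am\rceil}(f,\bg)\le3\sigma_m(f)\quad\text{for all }\
1\le m\le\tau(A)K.
\]

{\rm(b)} For each $C>0$ there are an $M$-coherent dictionary and
$f\in H$ such that every sequence $\bg$ satisfies
\[
E_{\lceil Am\rceil}(f,\bg)>C\sigma_m(f)\quad\text{for some }\
1\le m\le\tau(A)K+R(A).
\]
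Here $R(A)$ depends only on $A$, and one can take $R(2)=4$.
\end{Theor}

So the inequality of Theorem~B, with the same numbers $2$ and $3$, can
be achieved up to $m=2K/3$. Up to $m=2K/3+4$ it cannot be achieved even
with a constant depending on $M$. The value $A=4$ is critical already
for a single $f$.

\begin{Theor}\label{T-four}
{\rm(a)} For each dictionary and each $f\in H$ there is a sequence $\bg$
with $E_{4m}(f,\bg)\le\sigma_m(f)$ for all $m\ge1$.

{\rm(b)} Given $0<M<1$ and positive numbers $C_1,C_2,\ldots$, there are
a countable $M$-coherent dictionary and $f\in H$ such that, for every
$\bg$ and every $1\le A<4$, we have
$E_{\lceil Am\rceil}(f,\bg)>C_m\sigma_m(f)$ for infinitely many $m$.
\end{Theor}

Some algorithms, such as the Pure Greedy Algorithm, approximate $f$ by
the partial sums of one series. For them no value of $A$ removes the
barrier at $1/M$.

\begin{Theor}\label{T-series}
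Let $A\ge1$. For a series $\sum c_kg_k$, $c_k\in\mathbb R$, $g_k\in\D$,
consider the inequality
\begin{equation}\label{series}
\Bigl\|f-\sum_{k=1}^{\lceil Am\rceil}c_kg_k\Bigr\|\le C\sigma_m(f).
\end{equation}

{\rm(a)} For each $M$-coherent dictionary and each $f\in H$, some series
satisfies {\rm(\ref{series})} with $C=\max(3,1+\sqrt A)$ for all
$1\le m\le\frac{A}{A+1}K$.

{\rm(b)} If $M\le1/A$, the range in {\rm(a)} cannot be enlarged to
$m\le\frac A{A+1}K+2$ with any constant $C=C(A,M)$.

{\rm(c)} If $A\ge2$ is an integer, no constant $C<\sqrt A$ works in
{\rm(a)} for all $M$.
\end{Theor}

Theorem~\ref{T-main}(b) will follow from an exact criterion, which
covers any number of steps. Let $n(m)\ge m$ be a nondecreasing integer
function of $m\ge1$, and put
\begin{equation}\label{bstar}
b^*:=\max\{b\in\mathbb N:\ m+b<K\text{ for every $m\ge1$ with }n(m)<b\}.
\end{equation}
Clearly $n(1)\le b^*<\infty$.

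\begin{Theor}\label{T-crit}
For $0<M<1$ and $N\in\mathbb N$ the following are equivalent.

{\rm(i)} There is $C>0$ such that, for each $M$-coherent dictionary and
each $f\in H$, some $\bg$ satisfies $E_{n(m)}(f,\bg)\le C\sigma_m(f)$
for all $1\le m\le N$.

{\rm(ii)} There are positive integers $b_0<\dots<b_q$, $q\ge0$, with
$b_0\le b^*$, $b_q\ge N$ and
\begin{equation}\label{bid}
b_0+\dots+b_i\le n(b_{i-1}+1),\qquad 1\le i\le q.
\end{equation}
\end{Theor}

The closest earlier work known to us lies outside Approximation Theory.
Inequalities (\ref{bid}) describe the online bidding problem.
M.~Chrobak, C.~Kenyon, J.~Noga and N.~Young \cite{CKNY} used it to show
that $4$ is the optimal size factor for nested solutions of the
$k$-median problem. Theorem~\ref{T-four}(a) is the doubling argument
from that subject, and our lower bounds follow the same idea of forcing
an algorithm to pay for disjoint solutions. Recurrences like the one for
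$\beta_i$ are also known from searching a bounded part of a line
\cite{HIKL}. The regular simplex, which we use as a building block, is
the standard extremal example for coherence \cite{CWX}, \cite{WS}.

The new point is the effect of coherence. It provides an initial segment
of length exactly $b^*\approx\frac A{A+1}K$, on which the constant stays
bounded although the relevant Gram matrices degenerate at its end. Our
selection rule uses best $b$-term approximations and is not meant as a
fast algorithm. We do not claim that the constant $3$ is the least
possible.

\section{Preliminary lemmas.}

For a vector $z=(z_g)_{g\in\D}$ let $\Phi z:=\sum z_gg$, and let $z_J$
be its restriction to $J\subset\D$. Define
\[
Q(z):=\|z\|_2^2-\frac{\|z\|_1^2}{K},\qquad
P(z):=\sum_{g\ne g'}\frac{M|z_gz_{g'}|+z_gz_{g'}\ip{g}{g'}}{1+M},
\]
where the sum is over ordered pairs.

\begin{Lemm}\label{L-PQ}
Let $\D$ be $M$-coherent. Then $\|\Phi z\|^2=(1+M)(Q(z)+P(z))$, and each
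term of $P(z)$ lies between $0$ and $2|z_gz_{g'}|/K$. If $U$ contains
the support of $z$ and $\mu=\|z\|_1/K$, then
\begin{equation}\label{Qvar}
Q(z)=\sum_{g\in U}(|z_g|-\mu)^2+(K-|U|)\mu^2.
\end{equation}
\end{Lemm}
\begin{proof}
Expand the squares and use $M/(1+M)=1/K$ and
$\sum_{g\ne g'}|z_gz_{g'}|=\|z\|_1^2-\|z\|_2^2$.
\end{proof}

\begin{Lemm}\label{L-tail}
Let $\D$ be $M$-coherent, $1\le m\le n<b$ and $d:=K-b-m>0$. Let $y$ have
exactly $b$ nonzero coordinates, and let $J$ index $j:=b-n$ of them with
the smallest absolute values. If $y'$ has at most $m$ nonzero
coordinates, then
\[
\|\Phi y_J\|^2\le\Lambda\|\Phi(y-y')\|^2,
\]
where one can take

{\rm(i)} $\Lambda=(1+j/K)(1+j/d)$ in all cases;

{\rm(ii)} $\Lambda=1+\max(1,j/d)$ if $n\ge2m$;

{\rm(iii)} $\Lambda=2$ if $n=m$ and $b\le K/2$.
\end{Lemm}
\begin{proof}
By homogeneity assume $\max_{g\in J}|y_g|=1$. Let $S$ be the support of
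$y'$, and put
\[
w:=y-y',\quad k:=|J\cap S|,\quad t:=n-m+k,
\]
\[
x:=\|y_{J\setminus S}\|_1,\quad X:=\|y_{J\setminus S}\|_2^2.
\]
Then
\begin{equation}\label{basic}
k\le m,\qquad X\le j-k,\qquad x^2\le(j-k)X,\qquad (j-k)+t=b-m.
\end{equation}
The vectors $y$ and $w$ agree on $J\setminus S$. Hence
Lemma~\ref{L-PQ} gives $P(y_J)\le P(w)+2(\|y_J\|_1^2-x^2)/K$. Since
$\|y_J\|_1\le x+k$ and $\|y_J\|_2^2\le X+k$, we obtain
\[
\frac{\|\Phi y_J\|^2}{1+M}\le P(w)+G,\qquad
G:=X+k+\frac{(x+k)^2-2x^2}{K}.
\]
As $P(w)\ge0$ and $\Lambda\ge1$, it is enough to prove
$G\le\Lambda Q(w)$.

Apply (\ref{Qvar}) to $w$, taking for $U$ the union of the supports of
$y$ and $y'$. We have $K-|U|\ge d+k$. At least $t$ elements of the
support of $y$ lie outside $J\cup S$, and $|w_g|\ge1$ for each of them.
With $\nu:=\min(\mu,1)$ this gives
\[
Q(w)\ge\sum_{g\in J\setminus S}(|y_g|-\nu)^2+t(1-\nu)^2+(d+k)\nu^2.
\]
Minimizing the right side over all real $\nu$, we get
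\begin{equation}\label{Qlow}
Q(w)\ge X+t-\frac{(x+t)^2}{b-m+d+k}.
\end{equation}
By (\ref{basic}) and the Cauchy inequality, $(x+t)^2\le(b-m)(X+t)$. So
\begin{equation}\label{Xt}
X+t\le\Bigl(1+\frac{b-m}{d+k}\Bigr)Q(w).
\end{equation}

(i) Similarly $(x+k)^2\le j(X+k)$, whence $G\le(1+j/K)(X+k)$. From
$t\ge k$ and $X\le j-k$ we have $X+k\le\frac j{b-m}(X+t)$. Now
(\ref{Xt}) yields
\[
X+k\le\Bigl(\frac j{b-m}+\frac j{d+k}\Bigr)Q(w)\le(1+j/d)Q(w).
\]

(ii) We have $(x+k)^2-2x^2\le2k^2$ and $2k\le2m<K$, so $G\le X+2k$. The
assumption $n\ge2m$ gives $t\ge2k$. Therefore
$X+2k\le\frac{j+k}{b-m}(X+t)$ and $j+k\le b-m$. By (\ref{Xt}),
\[
G\le\Bigl(\frac{j+k}{b-m}+\frac{j+k}{d+k}\Bigr)Q(w)
\le\bigl(1+\max(1,j/d)\bigr)Q(w).
\]

(iii) Here $t=k$ and $d\ge b-m=j$. Put $i:=j-k$. By (\ref{Qlow}) it
suffices to show that
\begin{equation}\label{goal}
(x+k)^2\Bigl(\frac1K+\frac2{2i+3k}\Bigr)\le X+\frac{2x^2}K+k.
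\end{equation}
The inequality $x^2\le iX$ can be written as
$x^2\le\frac{iK}{K+2i}(X+2x^2/K)$. Hence, by the Cauchy inequality,
\[
(x+k)^2\le\Bigl(\frac{iK}{K+2i}+k\Bigr)\Bigl(X+\frac{2x^2}K+k\Bigr).
\]
In terms of $u:=2i/K$ and $v:=k/K$, inequality (\ref{goal}) thus follows
from
\begin{equation}\label{uv}
\frac u{2(1+u)}+v\le\frac{u+3v}{2+u+3v}.
\end{equation}
Since $i+2k=j+k\le b\le K/2$, we have $0\le v\le(1-u)/4$. The right side
of (\ref{uv}) is concave in $v$, so only the endpoints need checking.
For $v=0$ the inequality is clear. For $v=(1-u)/4$ it reads
\[
\frac{1+2u-u^2}{4(1+u)}\le\frac{3+u}{11+u},\quad\text{that is,}\quad
u^3+13u^2-7u+1\ge0.
\]
This holds because $u\ge0$ and $7^2<4\cdot13$.
\end{proof}

The numbers (\ref{beta}) satisfy $\beta_0=1$, $\beta_1=A-1$ and
$\beta_{i+1}=A(\beta_i-\beta_{i-1})$. Consequently
\begin{equation}\label{rec}
\beta_0+\dots+\beta_i=A\beta_{i-1},\qquad i\ge1.
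\end{equation}
Also $\beta_i>0$ for $0\le i<p$, and $\beta_p\le0$.

\begin{Lemm}\label{L-bid}
Let $1\le A<4$ and $n(m)=\lceil Am\rceil$. There is $R_0=R_0(A)$ such
that $b_q\le\beta b_0+R_0$ for all positive integers $b_0<\dots<b_q$
satisfying {\rm(\ref{bid})}.
\end{Lemm}
\begin{proof}
Put $r_0:=b_0$ and $r_i:=b_0+\dots+b_i-Ab_{i-1}$. By (\ref{bid}),
$r_i\le5$ for $i\ge1$. The map $(b_i)\mapsto(r_i)$ is a convolution, and
by (\ref{rec}) it sends $(\beta_i)$ to $(1,0,0,\ldots)$. Hence
\begin{equation}\label{conv}
b_i=b_0\beta_i+\sum_{l=1}^ir_l\beta_{i-l}.
\end{equation}
With $Z:=5(\beta_0+\dots+\beta_{p-1})$ we get $b_i\le b_0\beta_i+Z$ for
$i\le\min(p,q)$. This settles the case $q<p$.

If $q\ge p$, then $b_0\le b_p\le Z$. Since $b_{i+1}\le3b_i+5\le8b_i$, we
have $b_i\le8^3Z$ for $i\le3$. Suppose $q>3$. As $b_0+b_1+b_2\ge6$, the
numbers $r_i$, $i\ge1$, of the shortened sequence $b_3,\ldots,b_q$ are
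negative. Formula (\ref{conv}) for this positive sequence shows first
that $q-3<p$, and then that $b_q\le\beta b_3$. So $R_0=8^3\beta Z$ will
do.
\end{proof}

\section{Notations.}\label{S-not}

All our lower bounds use one construction. Its parameters are integers
$a,b$ and a value $N$ with
\[
1\le a<b\le N\le\infty,\qquad a+b\ge K,
\]
and numbers $\delta_j$, $a\le j\le N$, with $\delta_a=1$ and
$0<\delta_{j+1}\le M\delta_j/2$. If $N$ is finite we put
$\delta_{N+1}:=0$. Indices are always finite.

Let $L:=\{a\}\cup\{l:b\le l\le N\}$. Let $H$ be the orthogonal sum of a
space with orthonormal basis $e_j$, $a\le j\le N$, and of spaces $W_l$,
$l\in L$, of dimension $l-1$. For $l\ge2$ choose unit vectors
$\xi_{l,1},\ldots,\xi_{l,l}\in W_l$ with pairwise inner products
$-1/(l-1)$. Their sum is zero. If $a=1$, put $\xi_{1,1}:=0$. Define
\[
f:=\sum_{j=a}^N\delta_je_j,\qquad u_l:=\sum_{j=a}^l\delta_je_j,\qquad
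v_l:=\frac{u_l}{\|u_l\|},
\]
\[
\kappa_a:=\Bigl(\frac{\min(Mb,1)}a\Bigr)^{1/2},\qquad
\kappa_l:=\Bigl(\frac{Ma}b\Bigr)^{1/2}\quad(l\ge b),
\]
\[
\phi_{l,i}:=\kappa_lv_l+(1-\kappa_l^2)^{1/2}\xi_{l,i},\qquad
B_l:=\{\phi_{l,1},\ldots,\phi_{l,l}\}\quad(l\in L).
\]
If $a=1$, then $Mb\ge1$ and $\kappa_1=1$. So all $\phi_{l,i}$ are unit
vectors. We call $B_l$ a block, and a large block if $l\ge b$. Finally,
\[
\D_0:=\{e_j:a<j<b\}\cup\bigcup_{l\in L}B_l,\qquad
\gamma:=\Bigl(\frac2{1-M}\Bigr)^{1/2}.
\]
A block is said to be complete at step $n$ of $\bg$ if it is contained
in $\{g_1,\ldots,g_n\}$.

\section{Main lemmas.}

The first lemma constructs the initial segment for an arbitrary
$M$-coherent dictionary and an arbitrary $f$.

\begin{Lemm}\label{L-first}
Let $A\ge1$, $b:=\lfloor\frac A{A+1}K\rfloor$ and
$C:=\max(3,1+\sqrt A)$. There is a series with $c_k=0$ for $k>b$ which
satisfies {\rm(\ref{series})} for all $1\le m\le b$.
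\end{Lemm}
\begin{proof}
Write $\sigma_l:=\sigma_l(f)$, with $\sigma_0=\|f\|$. Take a best
$l$-term approximation $\Phi y$ of $f$, list its nonzero terms by
decreasing absolute value of the coefficient, and continue with zero
terms. Let $h^l_n$ be the sum of the first $n$ terms. If
$h^l_n=\Phi y$, its error is $\sigma_l$. Otherwise
$h^l_n=\Phi y-\Phi y_J$ with $J$ as in Lemma~\ref{L-tail}, and
$f-\Phi y$ is orthogonal to $\Phi y_J$. Let $\Phi y'$ be a best $m$-term
approximation. Whenever Lemma~\ref{L-tail} applies, it gives
\begin{equation}\label{err}
\|f-h^l_n\|^2\le\sigma_l^2+\Lambda(\sigma_l+\sigma_m)^2.
\end{equation}
If $y$ has fewer than $l$ nonzero coordinates, then $j$ is smaller and
$d$ is larger, so the values of $\Lambda$ used below remain valid.

Put $a:=\lfloor K/(A+1)\rfloor$, so that $a\le b$ and $a\le K/2$. Let
$1\le m\le b$ and $n=\lceil Am\rceil$.

{\it Case 1: $\sigma_a\le C\sigma_b$.} We use the sums $h^a_n$. If
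$n\ge a$, the error is $\sigma_a\le C\sigma_m$. If $n<a$, we apply
(\ref{err}) and Lemma~\ref{L-tail}(iii) with $n$ in place of $m$:
\[
\|f-h^a_n\|^2\le\sigma_a^2+2(\sigma_a+\sigma_n)^2\le9\sigma_m^2.
\]

{\it Case 2: $\sigma_a>C\sigma_b$.} We use the sums $h^b_n$. If
$n\ge b$, the error is $\sigma_b\le\sigma_m$. Let $n<b$. Then
$m<K/(A+1)$, so $m\le a$ and $\sigma_b\le\sigma_m/C$. Since
$b\le A(K-b)$,
\[
0<j=b-n\le A(K-b-m)=Ad.
\]
For $A\le2$ we have $j\le2K/3$, and Lemma~\ref{L-tail}(i) allows
$\Lambda=\frac53\cdot3=5$. For $A\ge2$, Lemma~\ref{L-tail}(ii) allows
$\Lambda=A+1$. With $s:=\max(2,\sqrt A)$ we thus have $\Lambda=s^2+1$
and $C=s+1$. By (\ref{err}),
\[
\|f-h^b_n\|^2\le\frac{1+(s^2+1)(s+2)^2}{(s+1)^2}\,\sigma_m^2
=\frac{(s+1)^4-(s^2-4)}{(s+1)^2}\,\sigma_m^2\le C^2\sigma_m^2.\qedhere
\]
\end{proof}

In the next three lemmas $\D_0$, $f$, $a$ and $b$ are those of
Section~\ref{S-not}.

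\begin{Lemm}\label{L-coh}
The set $\D_0$ is an $M$-coherent dictionary, and
$\sigma_m(f)\le2\delta_{m+1}$ for $a\le m\le N$.
\end{Lemm}
\begin{proof}
Two distinct elements of $B_l$ have inner product
$\rho_l=(l\kappa_l^2-1)/(l-1)$. We have $\rho_a\le0$ if $a\ge2$, and
$\rho_l\le\kappa_l^2<M$ for $l\ge b$. The inequality $\rho_l\ge-M$ is
equivalent to $l\kappa_l^2\ge M(K-l)$. For $l=a$ it holds because
$b\ge K-a$ and $1=M(K-1)$. For $l\ge b$ it holds because
$l\kappa_l^2\ge Ma\ge M(K-b)$.

Elements of different blocks $B_l$, $B_{l'}$ have inner product between
$0$ and $\kappa_l\kappa_{l'}\le M$. For $j>a$ we have
$0\le\ip{e_j}{\phi_{l,i}}\le\delta_j\le M$.

The sum of the elements of $B_l$ is a positive multiple of $u_l$. For
$a<m<b$ the vector $u_m$ is a combination of $B_a$ and
$e_{a+1},\ldots,e_m$. So every $u_m$ is a combination of $m$ elements of
$\D_0$, and $\sigma_m(f)\le\|f-u_m\|\le2\delta_{m+1}$. It also follows
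that the span of $\D_0$ contains all $e_j$ and all $W_l$.
\end{proof}

\begin{Lemm}\label{L-block}
{\rm(a)} Let $h$ be a linear combination of elements of $\D_0$ in which
$\phi_{l,i}$ has coefficient $x_{l,i}$. Then
$|x_{l,i}-x_{l,i'}|\le\gamma\|f-h\|$.

{\rm(b)} Let $a\le j\le m\le N$, $E_n(f,\bg)\le C\sigma_m(f)$ and
\begin{equation}\label{small}
2C(1+\gamma n)\delta_{m+1}<\delta_m.
\end{equation}
Then either some block $B_l$ with $l\ge j$ is complete at step $n$, or
$a<j<b$ and $e_j\in\{g_1,\ldots,g_n\}$.
\end{Lemm}
\begin{proof}
(a) For $i\ne i'$ the vector $\psi:=\phi_{l,i}-\phi_{l,i'}$ is
orthogonal to $f$ and to all elements of $\D_0$ other than these two.
Hence
\[
\ip{h-f}{\psi}=(1-\rho_l)(x_{l,i}-x_{l,i'}).
\]
It remains to use $\|\psi\|^2=2(1-\rho_l)$ and $\rho_l\le M$.

(b) Suppose neither alternative holds, and let $h$ be the projection of
$f$ onto $\spn(g_1,\ldots,g_n)$. Only blocks $B_l$ with $l\ge j$
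contribute to $\ip h{e_j}$. Each of them has an element with coefficient
zero, so by (a) all their coefficients are at most $\gamma\|f-h\|$ in
absolute value. Therefore
\[
\delta_m\le\delta_j=\ip{f-h}{e_j}+\ip h{e_j}\le(1+\gamma n)\|f-h\|
\le2C(1+\gamma n)\delta_{m+1},
\]
contrary to (\ref{small}).
\end{proof}

\begin{Lemm}\label{L-series}
Let $N=b>\lceil A\rceil$ and $2C\gamma b^2\delta_{a+1}<1$. If a series
satisfies {\rm(\ref{series})} for $a\le m\le b$, then $B_b$ is complete
at step $\lceil Aa\rceil$.
\end{Lemm}
\begin{proof}
Let $h_m$ be the partial sum in (\ref{series}), with like terms
collected, and let $X_m$ be the largest absolute value of its
coefficients on $B_b$. By Lemmas~\ref{L-coh} and \ref{L-block}(a), for
$a\le m\le b$ these coefficients differ from one another by at most
$\eta:=2C\gamma\delta_{a+1}$.

If the claim fails, one of them is zero for $m=a$, so $X_a\le\eta$.
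Fewer than $b$ coefficients change from $h_m$ to $h_{m+1}$, so
$X_{m+1}\le X_m+\eta$. Thus $X_b\le b\eta<1/b$. But $\sigma_b(f)=0$, so
$h_b=f$ and $\delta_b=\ip{h_b}{e_b}\le bX_b\delta_b$, a contradiction.
\end{proof}

\section{Proofs of the theorems.}

\begin{proof}[Proof of Theorem~\ref{T-crit}]
Assume (ii). List the elements of a best $b_0$-term approximation by
decreasing absolute value of the coefficient. After them list the
elements of best $b_1$-term, \ldots, $b_q$-term approximations. If
$b_{i-1}<m\le b_i$, then (\ref{bid}) gives
$E_{n(m)}(f,\bg)\le\sigma_{b_i}(f)\le\sigma_m(f)$. If
$m\le b_0\le n(m)$, the same bound holds with $i=0$. If $n(m)<b_0$, then
$m+b_0<K$ by (\ref{bstar}), so (\ref{err}) holds with $l=b_0$ and
$\Lambda$ from Lemma~\ref{L-tail}(i). Here $j<K$ and
$d\ge K+1-\lceil K\rceil>0$, so $\Lambda$ is bounded in terms of $M$.
This proves (i).

Assume (i). If $N\le b^*$, take $q=0$ and $b_0=N$. Otherwise put
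$b:=b^*+1\le N$. By (\ref{bstar}) there is $a\ge1$ with $a\le n(a)<b$
and $a+b\ge K$. Take $\D_0$ and $f$ with these parameters, choosing the
$\delta_j$ successively so that (\ref{small}) holds with $n=n(m)$ for
all $a\le m\le N$. Let $\bg$ be the sequence given by (i).

By Lemma~\ref{L-block}(b) with $j=m=N$, the block $B_N$ is eventually
complete. Let $B_{b_1}$ be the first large block to be completed. While
$b_i<N$, let $B_{b_{i+1}}$ be the first to be completed among the blocks
of size greater than $b_i$. We obtain sizes $b\le b_1<\dots<b_q=N$ and
completion times $T_1<\dots<T_q$. Lemma~\ref{L-block}(b) with
$j=m=b_{i-1}+1$ gives
\begin{equation}\label{Ti}
T_i\le n(b_{i-1}+1)
\end{equation}
for $2\le i\le q$.

Let $b_0$ be the largest $m\le b-1$ with $n(m)<T_1$. It exists and is at
least $a$, because $n(a)<b\le T_1$. Then (\ref{Ti}) holds for $i=1$ as
well. This follows from maximality if $b_0<b-1$, and from
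Lemma~\ref{L-block}(b) with $j=m=b$ if $b_0=b-1$.

No large block is complete at step $n(b_0)$. Applying
Lemma~\ref{L-block}(b) with $m=b_0$ and $j=a,\ldots,b_0$, we see that
$B_a$ and $e_{a+1},\ldots,e_{b_0}$ have been taken by that step. These
are $b_0$ elements outside the large blocks. Since the blocks are
disjoint, $b_0+\dots+b_i\le T_i$. Together with (\ref{Ti}) this proves
(ii).
\end{proof}

For $n(m)=\lceil Am\rceil$ we have
\begin{equation}\label{bstarA}
b^*<1+\max\Bigl(\frac A{A+1}K,\ A\Bigr).
\end{equation}
Indeed, put $m:=\lfloor(b^*-1)/A\rfloor$. If $m=0$, then $b^*<1+A$.
Otherwise $n(m)<b^*$, and (\ref{bstar}) gives
$K>m+b^*>(b^*-1)(1+1/A)$.

\begin{proof}[Proof of Theorem~\ref{T-main}]
(a) For $0\le i<p$ put $x_i:=\frac A{A+1}K\beta_i$ and
$b_i:=\lfloor x_i\rfloor$. Begin $\bg$ with the first $b_0$ elements of
the series from Lemma~\ref{L-first}. This gives the required inequality
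for $m\le x_0$. Continue with the elements of best $b_1$-term, \ldots,
$b_{p-1}$-term approximations.

If $x_0<m\le\tau(A)K=\max x_i$, let $i$ be the least index with
$m\le x_i$. By (\ref{rec}),
\[
b_0+\dots+b_i\le x_0+\dots+x_i=Ax_{i-1}<Am.
\]
Hence $E_{\lceil Am\rceil}(f,\bg)\le\sigma_{b_i}(f)\le\sigma_m(f)$.

(b) By Lemma~\ref{L-bid}, condition (ii) of Theorem~\ref{T-crit} fails
for $N=\lfloor\beta b^*+R_0\rfloor+1$. Hence so does condition (i). By
(\ref{bstarA}), $N\le\tau(A)K+5\beta+R_0+1$.

For $A=2$, inequalities (\ref{bid}) give $b_1\le b_0+2$,
$b_2\le b_1-b_0+2\le4$ and $b_3\le b_2+2-b_0-b_1<b_2$. So $q\le2$, and
$b_q\le b^*+2$ because $b^*\ge2$. Thus (ii) fails for $N=b^*+3$. By
(\ref{bstarA}), either $b^*<1+2K/3$ or $b^*=2$. Since $K>2$, in both
cases $N<2K/3+4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-four}]
(a) List the elements of best $2^i$-term approximations for
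$i=0,1,\ldots$ in turn. If $2^{i-1}<m\le2^i$, the groups with indices
$0,\ldots,i$ contain fewer than $2^{i+1}<4m$ elements in total.

(b) Take $\D_0$ and $f$ with $a=1$, $b=\lceil K\rceil$, $N=\infty$, and
choose the $\delta_j$ so that (\ref{small}) holds for every $m$ with
$C=C_m$ and $n=4m$. Suppose that
$E_{\lceil Am\rceil}(f,\bg)\le C_m\sigma_m(f)$ for all $m\ge m_0$, where
$m_0\ge b$. By Lemma~\ref{L-block}(b), for each such $m$ a block of size
at least $m$ is complete at step $\lceil Am\rceil$.

Let $B_{b_0}$ be the first completed block of size at least $m_0$, and
let $B_{b_i}$ be the first completed block of size greater than
$b_{i-1}$. These blocks are disjoint and are completed in this order. So
the infinite sequence $b_0<b_1<\cdots$ satisfies (\ref{bid}) with
$n(m)=\lceil Am\rceil$. This contradicts Lemma~\ref{L-bid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-series}]
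Part (a) is Lemma~\ref{L-first}.

(b) Put $N=b:=b^*+1$, so that $b>\lceil A\rceil$. Since $K\ge A+1$,
inequality (\ref{bstarA}) gives $b<\frac A{A+1}K+2$. By (\ref{bstar})
there is $a\ge1$ with $\lceil Aa\rceil<b$ and $a+b\ge K$. The block
$B_b$ cannot be complete at step $\lceil Aa\rceil$. By
Lemma~\ref{L-series}, for small $\delta_{a+1}$ no series satisfies
(\ref{series}) for all $m\le b$.

(c) Let $a\ge2$, $N=b=Aa$, and define $M$ by $K=a+b$. Then
$b=\frac A{A+1}K$. For $l=a,b$ we have $\kappa_l^2=M(K-l)/l$ and
$\rho_l=-M$. The projection of $v_l$ onto the span of $n<l$ elements of
$B_l$ is a multiple of their sum, so the squared distance from $v_l$ to
this span is
\begin{equation}\label{distl}
1-\frac{n\kappa_l^2}{1-(n-1)M}=\frac{K(l-n)}{l(K-n)}.
\end{equation}
Suppose (a) holds with a constant $C$. For small $\delta_{a+1}$,
Lemma~\ref{L-series} shows that $g_1,\ldots,g_b$ are exactly the
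elements of $B_b$. Now use (\ref{series}) with $m=a-1$ and let
$\delta_{a+1}\to0$. Both $\|f-v_a\|$ and $\|f-v_b\|$ tend to zero, so
(\ref{distl}) gives
\[
\frac{KA}{b(a+A)}\le C^2\frac K{a(b+1)},\quad\text{that is,}\quad
C^2\ge\frac{Aa+1}{a+A}.
\]
Letting $a\to\infty$ we obtain $C^2\ge A$.
\end{proof}

\begin{Remar}\label{R-OGA}
OGA does not attain the range of Theorem~\ref{T-main} when $A>1$ and $M$
is small. Let $m>K/2$, let $f$ be a unit vector, and choose $\kappa>0$
with $M(K-m)/m\le\kappa^2<M$. Take a block of $m$ elements
$\kappa f+(1-\kappa^2)^{1/2}\xi_{m,i}$, where $\xi_{m,i}\perp f$. Add $n$
elements $M^{1/2}f+(1-M)^{1/2}e_i$, where the $e_i$ are orthonormal and
orthogonal to the block. This dictionary is $M$-coherent and
$\sigma_m(f)=0$. As long as only added elements have been chosen, the
inner product of $f_k$ with an unused added element is
$M^{1/2}\|f_k\|^2$, and with an element of the block it is
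$\kappa\|f_k\|^2$. So OGA spends its first $n$ steps on the added
elements, and $f_n\ne0$ however large $n$ is.
\end{Remar}

\begin{Remar}
The optimal ranges for $A=1$ and $A=2$ are incompatible when $M$ is
small. Apply Theorem~\ref{T-crit} with $n(m)=m$ for $m\le K/2$ and
$n(m)=2m$ otherwise. Then $b^*\le K/2+1$, and the computation in the
proof of Theorem~\ref{T-main}(b) gives $N\le K/2+3$.
\end{Remar}

\begin{Remar}\label{R-inf}
In an infinite dictionary best approximations may fail to exist. Parts
(a) of Theorems~\ref{T-main}--\ref{T-series} then hold with
$\sigma_m(f)+\varepsilon$ in place of $\sigma_m(f)$, for any prescribed
$\varepsilon>0$. For Theorems~\ref{T-main} and \ref{T-series}, pass to a
finite subset of $\D$ that attains $\sigma_m(f)$ to within $\varepsilon$
for each $m$ in the range; the proofs do not use that $\D$ spans $H$.
For Theorem~\ref{T-four}, use $\varepsilon$-best approximations.
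\end{Remar}

\end{document}
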